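# A Tight Factor-Two Gap for the Forward Key Inner Bound with Two Mutually Wiretapping Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two users and a base station observe correlated i.i.d. sources. The users simultaneously send one public message each, and each seeks a key that is shared with the base station and concealed from the other user. Salimi, Salmasizadeh and Aref gave a single-letter inner bound for this forward key strategy. Its convex hull always contains the capacity region scaled by one half. We prove that no better factor holds for all sources, even if the bound is applied to blocks of any fixed length. For every $\delta\in(0,1)$ and $n_0$, we construct a finite source and a number $c>0$ such that the capacity region lies between $[0,(1-\delta)c]^2$ and $[0,c]^2$, while the bound on blocks of up to $n_0$ letters gives only $R_1+R_2\le(1+\delta)c$. Each user computes its key without reading the other's message. The gain comes from randomness that is correlated between the users, is invisible to the base station, and yields no key by itself. The alphabets are large and $c$ is small, so the result concerns ratios of rates.

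**Keywords**—Information theoretic security, secret key capacity region, source model, forward key strategy, non-additivity.

## I. INTRODUCTION

A base station may need a separate key with each of two users who distrust each other. A public message from either user can help the base station recover both keys, but it also informs the sender's wiretapper. This paper asks how well the known coding theorem balances these effects.

Key agreement from correlated sources originates with Maurer [8] and Ahlswede and Csiszár [1]. Ye and Narayan [12] studied two private keys with a common terminal under unrestricted discussion. They determined the region when the two users' sources are independent given a common function of both. Salimi, Salmasizadeh and Aref [10] introduced the forward key strategy, in which only the users speak, once and simultaneously. They proved an inner bound with four auxiliary variables and showed it to be tight when the three sources form a Markov chain. We know of no published source on which that bound is loose. Looseness is known for related bounds without secrecy, namely the Berger–Tung bound [7], [11] and, recently, Marton's bound [6].

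We show that the forward inner bound is loose and that its worst-case loss is exactly a factor of two. The same holds for every fixed multi-letter extension. On our sources the bound is barely better than serving one user at a time, although both users can be served together at almost their individual capacities.

The construction borrows four ideas. Its obstruction is the parity game of Clauser, Horne, Shimony and Holt (CHSH) [4], which we overcome with classical samples of the Popescu–Rohrlich correlation [9] on random inputs. Using correlated randomness to coordinate simultaneous messages is the theme of non-interactive secure computation [2]. A random array hides a state from two independent indices, as in two-source extraction [3]. Finally, merging two resources into one with a public flag is familiar from quantum additivity problems [5].

Section II recalls the model, Section III states the results, and Section IV defines the source. Section V contains the proofs, Section VI concludes, and the Appendix proves four lemmas. Information is measured in bits. We write $h$ for the binary entropy function and use the standard bounds $h(x)\le2\sqrt{x(1-x)}$ and $|h(x)-h(y)|\le h(|x-y|)$.

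## II. THE SOURCE MODEL

Users 1, 2 and 3 observe $N$ i.i.d. copies of finite random variables $X_1,X_2,X_3$, and each has independent private randomness. User 3 is the base station. From its own observations and randomness, user 1 computes a key $K$ and a public message $F_1$. User 2 likewise computes $L$ and $F_2$. User 3 estimates both keys from $(X_3^N,F_1,F_2)$.

***Definition 1***: A nonnegative pair $(R_1,R_2)$ is achievable if some sequence of such strategies has the following properties:

- The error probability at user 3 tends to zero.
- The mutual information between each key and the entire view of the other user is $o(N)$.
- $H(K)\ge NR_1-o(N)$ and $H(L)\ge NR_2-o(N)$, and each key is within $o(N)$ bits of uniform in entropy.

The set of achievable pairs is the forward key capacity region $\mathcal C$.

By [10, Theorem 2],

$$\mathcal C\subseteq[0,C_1]\times[0,C_2],\qquad C_1=I(X_1;X_3|X_2),\quad C_2=I(X_2;X_3|X_1).\tag{1}$$

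The general definition in [10] also lets a key depend on the other user's message, although the forward proofs there do not use this freedom. Bound (1) holds even under unrestricted discussion [1], [12], and our codes obey Definition 1. Our theorems therefore hold under either convention.

Theorem 1 of [10], in the entropy form derived in its Section V.A, reads as follows. For finite auxiliaries with law $p(u|s)p(v|t)p(s|x_1)p(t|x_2)p(x_1,x_2,x_3)$, every nonnegative pair satisfying

$$\begin{aligned}
R_1&\le H(S|X_2,U)-H(S|X_3,T,U),\\
R_2&\le H(T|X_1,V)-H(T|X_3,S,V),\\
R_1+R_2&\le R_\Sigma:=H(S|X_2,U)+H(T|X_1,V)-H(S,T|X_3,U,V)
\end{aligned}\tag{2}$$

is achievable.

***Definition 2***: Apply (2) to $(X_1^n,X_2^n,X_3^n)$ with arbitrary finite auxiliaries, and divide the rates by $n$. The closed convex hull of all pairs obtained for $1\le n\le n_0$ is denoted by $\mathcal R_{n_0}$.

## III. SECRET KEY RATE REGIONS

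***Theorem 1 (gap between the inner bound and the capacity region)***: For every $\delta\in(0,1)$ and integer $n_0\ge1$, there are a finite source and a number $c>0$ such that

$$[0,(1-\delta)c]^2\subseteq\mathcal C\subseteq[0,c]^2,\tag{3}$$

whereas

$$R_1+R_2\le(1+\delta)c\quad\text{for all }(R_1,R_2)\in\mathcal R_{n_0}.\tag{4}$$

Sections V.A and V.B contain the proof. The idea is as follows. Each user holds a word that carries a secret bit, and user 3 sees these bits only rarely. A positive rate in (2) then requires $U$ and $V$ to remove almost all dependence between $S$ and $X_2$.

The source is designed so that the users can do this by publishing their words together with decoys carrying the opposite bits. The decoys encode questions and answers in the CHSH game, and they must never violate its rule. To hide its bit, a user must use both questions. Users who randomize independently would therefore need a perfect classical strategy for the game, and none exists.

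With a shared random winning transcript, each user answers only one question, and the other user does not know which. This is enough to hide both bits. The source supplies such transcripts in bulk on rare letters. A long code can redistribute them, whereas a short block usually contains none.

***Theorem 2 (exact worst-case factor)***: Fix $n_0\ge1$. Every finite source satisfies $\mathcal C\subseteq2\mathcal R_{n_0}$. For every $\lambda<2$, some finite source has $\mathcal C\not\subseteq\lambda\mathcal R_{n_0}$.

***Corollary 1***: For every $\delta\in(0,1)$ there are two finite sources and $c>0$ with the following properties. The region $\mathcal R_1$ of the first has sum rate at most $(1+\delta)c$. The capacity region of the second is $\{(0,0)\}$. The region $\mathcal R_1$ of their independent product contains $[0,(1-\delta)c]^2$.

Both statements are proved in Section V.C.

## IV. A SPECIAL SOURCE

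**Words and Pairs**

Let $\mu_0$ be uniform on $\mathcal A_0=\{e_0,e_1,e_*\}$. On $\mathcal A_1=\{f_0,f_1,g_0,g_1\}$, let $\mu_1(f_i)=1/6$ and $\mu_1(g_\alpha)=1/3$. For $i,\alpha\in\{0,1\}$, we call

$$(e_i,f_i),\qquad(e_*,g_\alpha),\qquad(e_i,g_\alpha)$$

*links*. A link of the third kind is a *bridge* with question $i$ and answer $\alpha$.

For an integer $m$, put $\mathcal W_a=\mathcal A_a^m$ and $\mathcal W=\mathcal W_0\cup\mathcal W_1$. A *word* $y\in\mathcal W_a$ has *side* $a$ and probability $p(y)=\frac12\prod_k\mu_a(y_k)$.

A *pair* is an element of $\mathcal W_0\times\mathcal W_1$. Two pairs $(y,y')$ and $(z,z')$ are *compatible* if both of the following hold in every coordinate $k$:

- $(y_k,y'_k)$ and $(z_k,z'_k)$ are links.
- If they are bridges $(e_i,g_\alpha)$ and $(e_{i'},g_{\alpha'})$, then $\alpha\oplus\alpha'=ii'$.

A *box* is a uniformly random binary solution of $\alpha\oplus\alpha'=ii'$. User 1 receives the half $(i,\alpha)$ and user 2 the half $(i',\alpha')$. Each question is uniform and independent of the other half.

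**States**

A *state* is a distribution on $\mathcal W^2$. The *neutral* state is $p\otimes p$. The remaining states, called *tests*, are of two kinds:

- the point mass at $(y,z)$, for any words $y,z$;
- the uniform distribution on $\{(y,z),(y',z')\}$, for any incompatible pairs $(y,y')$ and $(z,z')$.

Let $\sigma$ be the $M\times M$ array of states given by Lemma 3, with a small parameter $\eta$. At most a fraction $2\eta$ of its cells are tests. Split its rows into $r$ classes of equal size.

**Observations**

All three users see a flag $W$ that is uniform on $\{0,1,\dots,r\}$.

***Case 1*** ($W=0$): Users 1 and 2 also receive their halves of $rm$ independent boxes. User 3 receives nothing more.

***Case 2*** ($W\ge1$): Independently draw a uniform row $J_1$ from class $W$ and a uniform column $J_2$. Then draw $(Y_1,Y_2)$ from the state $\sigma(J_1,J_2)$, and let $A_1,A_2$ be the sides of these words. Draw a bit $O$ with $\Pr\{O=1\}=\varepsilon$ and a uniformly random function $G$ from rows to $\{0,1\}$, independently of each other and of everything else. With $Z=A_1\oplus G(J_1)$, set

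$$X_1=(W,J_1,Y_1),\qquad X_2=(W,J_2,Y_2),\qquad X_3=(W,O,G,OZ,OA_2).$$

**Parameters**

Given $\delta$ and $n_0$, choose the parameters in this order.

1. Put $\gamma=\delta/5$ and $r=\lceil2n_0^2/\gamma\rceil$.
2. Choose $m$ with $\zeta:=\exp(-m/144)\le\gamma^4/24$. Put $\zeta_0=\zeta/|\mathcal W|^2$ and $\Lambda=(2\cdot6^m)^{2n_0}$.
3. Choose $\eta>0$ so that $\omega:=2n_0r\eta\le1/2$ and
$$3(\omega+h(\omega))\le\gamma,\qquad16\Lambda^2n_0^2\eta\le\zeta_0/3.\tag{5}$$
4. Choose a multiple $M$ of $r$, large enough for Lemma 3, so that $b:=\lceil\sqrt M\rceil$ satisfies
$$8\Lambda^2n_0r|\mathcal W|^2b/M\le\zeta_0/3.\tag{6}$$
Put $\theta=\frac12\zeta_0(M|\mathcal W|)^{-2n_0}$.
5. Choose $\varepsilon>0$ with
$$n_0^2\varepsilon\le\gamma,\qquad8\Lambda\sqrt{n_0\varepsilon}/\theta\le\zeta_0/3.\tag{7}$$

Finally, put $c=\varepsilon r/(r+1)$.

## V. PROOFS

### A. PROOF OF THEOREM 1: THE CAPACITY REGION

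On a letter with $W\ge1$, the variables $(O,G)$ are independent of $(X_1,X_2)$. Given these variables and either user's observation, at most one bit of $X_3$ is unknown, and only when $O=1$. Hence $C_1,C_2\le c$, and (1) gives the upper inclusion in (3).

**Distribution of the Boxes**

Fix $\kappa\in(0,1)$ and let $N'=\lfloor(1-\kappa)Nr/(r+1)\rfloor$. With probability tending to one, there are at least $N'$ letters with $W\ge1$ and at least $mN'$ boxes. Assign $m$ boxes, in order, to each of the first $N'$ such letters. If this is impossible, the users output private uniform keys, and we count an error.

The assignment depends only on the positions of the zero flags, which everyone knows. Given these positions, we obtain $N'$ i.i.d. letters of an augmented source

$$\bar X_1=(X_1,B_1),\qquad\bar X_2=(X_2,B_2),\qquad X_3.$$

Here $(X_1,X_2,X_3)$ is conditioned on $W\ge1$, and $B_1,B_2$ are the halves of $m$ boxes independent of it. The unused observations are independent of these letters.

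**Encoding**

Using its box halves, user $k$ turns its word $Y_k$ into the pair $\tilde Y_k$ of Lemma 1. We apply (2) to the augmented source with

$$U=(W,J_1,\tilde Y_1),\quad S=(U,A_1),\qquad V=(W,J_2,\tilde Y_2),\quad T=(V,A_2).$$

Each of $(U,V)$, $(U,\bar X_2)$ and $(V,\bar X_1)$ identifies the cell $(J_1,J_2)$. Let $\nu\ge1-2\eta$ be the probability that this cell is neutral.

**Analysis of Decoding and Security**

Suppose the cell is a test. We claim that $(U,V)$ determines both words. This is clear for a point mass. For a test on $\{(y,z),(y',z')\}$, both outcomes can be consistent with $(U,V)$ only if $\tilde Y_1=(y,y')$ and $\tilde Y_2=(z,z')$. That is impossible, because $\tilde Y_1$ and $\tilde Y_2$ are compatible by Lemma 1. Test cells therefore contribute zero to every entropy in (2).

Suppose the cell is neutral. The words are then independent with law $p$. By Lemma 1, $A_1$ is uniform given $(U,\bar X_2)$, and $A_2$ is uniform given $(V,\bar X_1)$. In particular, they are independent uniform bits given $(U,V)$. User 3 learns both when $O=1$ and learns nothing about them when $O=0$. Thus

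$$\begin{aligned}
H(S|\bar X_2,U)=H(T|\bar X_1,V)&=\nu,\\
H(S|X_3,T,U)=H(T|X_3,S,V)&=(1-\varepsilon)\nu,\\
H(S,T|X_3,U,V)&=2(1-\varepsilon)\nu.
\end{aligned}$$

By (2), the pair $(\varepsilon\nu,\varepsilon\nu)$ is achievable per augmented letter. Letting $\kappa\to0$ gives $(\nu c,\nu c)\in\mathcal C$. Since $2\eta\le\omega\le\delta$, this proves (3). ∎

### B. PROOF OF THEOREM 1: THE INNER BOUND

Fix $n\le n_0$ and any auxiliaries for the $n$-fold source. We show that $R_\Sigma\le n(1+\delta)c$.

**Conditioning on the Flags**

Every entropy in $R_\Sigma$ is conditioned on a variable that contains $W^n$. Hence $R_\Sigma$ is the average of the corresponding expressions $R_\Sigma(w^n)$ for the conditional sources. The factorization of the auxiliaries survives this conditioning. Under the conditional law $P$,

$$\begin{aligned}
R_\Sigma(w^n)&=I(S,T;X_3^n|U,V)-\big[H(S|U,V)-H(S|X_2^n,U)\big]\\
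&\qquad-\big[H(T|S,U,V)-H(T|X_1^n,V)\big]\\
&\overset{(a)}{\le}I(S,T;X_3^n|U,V)-D\ \overset{(b)}{\le}\ 2n\varepsilon-D,
\end{aligned}\tag{8}$$

where $D=I(S;X_2^n|U,V)$. Step (a) uses $H(S|X_2^n,U)=H(S|X_2^n,U,V)$ and $H(T|X_1^n,V)=H(T|X_1^n,S,U,V)$. For (b), the variables $O,G$ are independent of the auxiliaries, and user 3 sees two further bits at each letter with $O=1$.

Call $w^n$ *good* if its entries are nonzero and distinct. The flags fail to be good with probability at most $n^2/r\le\gamma/2$. By (8), these flags contribute at most $\gamma n\varepsilon$ to $R_\Sigma$. It suffices to prove

$$R_\Sigma(w^n)\le(1+3\gamma)n\varepsilon\quad\text{for good }w^n,\tag{9}$$

because then $R_\Sigma/n\le(1+4\gamma)(1+1/r)c\le(1+5\gamma)c$.

Fix a good $w^n$. By (8), we may assume $D\le2n\varepsilon$.

**Passing to Independent Users**

Let $Q$ be the law obtained by making every cell neutral, while keeping the channels that generate $X_3^n$ and the auxiliaries. Under $Q$, the variables $X_1^n$ and $X_2^n$ are independent and every word has law $p$. The density of $P$ with respect to $Q$ is

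$$\rho(x_1^n,x_2^n)=\prod_{\ell=1}^n\frac{\sigma(j_{1,\ell},j_{2,\ell})(y_{1,\ell},y_{2,\ell})}{p(y_{1,\ell})\,p(y_{2,\ell})}\le\Lambda .$$

In each row class, at most a fraction $2r\eta$ of the cells are tests. The total variation distance between $P$ and $Q$ is therefore at most $\omega$.

Both laws are thus mixtures that give weight $1-\omega$ to a common law $P_0$. Under either law, the conditional entropy of a bit lies between $(1-\omega)H_0$ and $(1-\omega)H_0+\omega+h(\omega)$, where $H_0$ is its value under $P_0$. By (5), replacing $P$ by $Q$ changes such an entropy by at most $\gamma/3$. Consequently,

$$\begin{aligned}
R_\Sigma(w^n)&\overset{(a)}{\le}\varepsilon\sum_\ell I_P(S,T;Z_\ell,A_{2,\ell}|G_\ell,U,V)+n^3\varepsilon^2\\
&\le\varepsilon\sum_\ell\big[H_P(Z_\ell|G_\ell,U)-H_P(Z_\ell|G_\ell,S,T,U,V)+H_P(A_{2,\ell}|V)\big]+n^3\varepsilon^2\\
&\overset{(b)}{\le}\varepsilon\sum_\ell\big[I_Q(S;Z_\ell|G_\ell,U)+H_Q(A_{2,\ell}|V)+2\gamma\big].
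\end{aligned}$$

In (a) we use (8) and condition on $O^n$. Two or more of its entries equal one with probability at most $n^2\varepsilon^2/2$, and the information is then at most $2n$. In (b) we change the law in three entropies, use the independence of the users under $Q$, and apply (7).

Each of the two information terms in the last line is at most one. Hence (9) follows from the next claim.

***Claim***: For each $\ell$, if $H_Q(A_{2,\ell}|V)>\gamma$, then $I_Q(S;Z_\ell|G_\ell,U)\le\gamma$.

Fix $\ell$ with $H_Q(A_{2,\ell}|V)>\gamma$. All probabilities below refer to $Q$.

Draw $U$, and then two conditionally independent copies $S,S'$ given $U$. Let $\pi,\pi'$ be the posterior laws of $X_1^n$ given these two values. Independently, draw $V$ and two conditionally independent copies $\mathbf X,\mathbf X'$ of $X_2^n$ given $V$. Write $\rho(\pi,x)=\sum_{x_1^n}\pi(x_1^n)\rho(x_1^n,x)$ and

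$$\Delta(\pi,\pi',x,x')=\big|\rho(\pi,x)\rho(\pi',x')-\rho(\pi,x')\rho(\pi',x)\big|.$$

Lemma 4 and $D\le2n\varepsilon$ give

$$\mathbb E\,\Delta(\pi,\pi',\mathbf X,\mathbf X')\le8\Lambda\sqrt{n_0\varepsilon}.\tag{10}$$

**The Pairs Left Ambiguous by User 2**

Let $q=Q(A_{2,\ell}=0|V)$. The words of $\mathbf X$ and $\mathbf X'$ at letter $\ell$, in that order, form a pair with probability

$$\mathbb E[q(1-q)]\ge(\mathbb E\,h(q))^2/4>\gamma^2/4>3\zeta .$$

Let $\mathcal E_2$ consist of the pairs that occur in this way with probability at least $\zeta_0$. All other pairs have total probability at most $\zeta$.

Say that $\mathcal D\subseteq\mathcal W$ *covers* a family of pairs if every pair in the family has an entry in $\mathcal D$. If a set with $p(\mathcal D)\le\zeta$ covered $\mathcal E_2$, the probability above would be at most $3\zeta$. So no such set exists, and in particular $\mathcal E_2$ is nonempty.

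Let $\mathcal E_1$ consist of the pairs compatible with every member of $\mathcal E_2$. By Lemma 2, some set $\mathcal D$ with $p(\mathcal D)\le\zeta$ covers $\mathcal E_1$.

Call an outcome $(x,x')$ of $(\mathbf X,\mathbf X')$ *heavy* if its probability is at least $\theta$. The other outcomes have total probability at most $\zeta_0/2$. Thus, for each $(z,z')\in\mathcal E_2$, the heavy outcomes with words $(z,z')$ at letter $\ell$ have total probability at least $\zeta_0/2$.

An outcome involves at most $2n$ columns, and any given column is involved with probability at most $2n/M$. By (6) and $r\ge n_0$, we have $4n^2b/M<\zeta_0/2$. For each $(z,z')\in\mathcal E_2$, we can therefore greedily select $b$ of these heavy outcomes whose column sets $\mathcal J_1,\dots,\mathcal J_b$ are disjoint.

Apply Lemma 3 to each selection. Let $\mathcal B$ be the union of the exceptional row sets, so that $|\mathcal B|\le2b|\mathcal W|^2$. Define the following functions of $(\pi,\pi')$:

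$$\begin{aligned}
\xi&=(\pi+\pi')\{\text{some row of }X_1^n\text{ is in }\mathcal B\}+8n_0^2\eta,\\
\Psi&=\max_{(x,x')\text{ heavy}}\Delta(\pi,\pi',x,x')+2\Lambda^2\xi .
\end{aligned}$$

Both posteriors average to the law of $X_1^n$, whose rows are uniform on classes of size $M/r$. Using (10) and (5)–(7), we get

$$\mathbb E\Psi\le\frac{8\Lambda\sqrt{n_0\varepsilon}}{\theta}+2\Lambda^2\Big(\frac{4n_0r|\mathcal W|^2b}{M}+8n_0^2\eta\Big)\le\zeta_0.\tag{11}$$

**The Constraints Imposed by the Tests**

Fix $(\pi,\pi')$ and a row $j\notin\mathcal B$ in class $w_\ell$. Since $w^n$ is good, row $j$ cannot occur at any other letter. Define a probability vector on $\mathcal W\cup\{*\}$ by

$$\varphi(y)=\pi\{J_{1,\ell}=j,\ Y_{1,\ell}=y\},\qquad\varphi(*)=\pi\{J_{1,\ell}\ne j\}.$$

Define $\varphi'$ from $\pi'$ in the same way, and put $d(y,y')=\varphi(y)\varphi'(y')-\varphi(y')\varphi'(y)$.

Take any test $\tau$ and any $(z,z')\in\mathcal E_2$, with its selected column sets. Call $x_1^n$ *dirty for $k$* if one of its rows other than $j$ has a test in a column of $\mathcal J_k$. If no row of $x_1^n$ is in $\mathcal B$, then by Lemma 3 it is dirty for at most a fraction $4n_0^2\eta$ of the indices in $\mathcal I(j,\tau)$. Averaging over these indices, we find $k\in\mathcal I(j,\tau)$ whose dirty set has $(\pi+\pi')$-measure at most $\xi$. Let $(x,x')$ be the corresponding heavy outcome.

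Outside the dirty set,

$$\rho(x_1^n,x)=\begin{cases}\dfrac{\tau(y_{1,\ell},z)}{p(y_{1,\ell})p(z)},&j_{1,\ell}=j,\\[2mm]1,&j_{1,\ell}\ne j,\end{cases}$$

and the same holds with $(x',z')$ in place of $(x,z)$. Put

$$\rho_\tau(\varphi,z)=\varphi(*)+\sum_{y\in\mathcal W}\varphi(y)\frac{\tau(y,z)}{p(y)p(z)}.$$

Then $\rho(\pi,x)$ and $\rho_\tau(\varphi,z)$ lie in $[0,\Lambda]$ and differ by at most $\Lambda$ times the $\pi$-measure of the dirty set. The same is true of the other three factors in $\Delta$. Hence each of its two products changes by at most $\Lambda^2\xi$, and

$$\big|\rho_\tau(\varphi,z)\rho_\tau(\varphi',z')-\rho_\tau(\varphi,z')\rho_\tau(\varphi',z)\big|\le\Psi.\tag{12}$$

First let $\tau$ be the point mass at $(y,z)$. Since $z'\ne z$, the expression inside the absolute value equals $d(y,*)/(p(y)p(z))$. Therefore

$$|d(y,*)|\le\Psi\quad\text{for every word }y.\tag{13}$$

Next let $(y,y')$ be a pair outside $\mathcal E_1$. Choose $(z,z')\in\mathcal E_2$ incompatible with it, and let $\tau$ be the test on $\{(y,z),(y',z')\}$. The expression in (12) is now

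$$\lambda\,d(y,*)-\lambda'd(y',*)+\lambda\lambda'd(y,y'),$$

where $\lambda=1/(2p(y)p(z))\ge1$ and $\lambda'=1/(2p(y')p(z'))\ge1$. Together with (13), this gives

$$|d(y,y')|\le3\Psi\quad\text{for every pair }(y,y')\notin\mathcal E_1.\tag{14}$$

**The Information Available to User 1**

For each row $j$, put $\beta_j=\pi\{J_{1,\ell}=j,A_{1,\ell}=0\}-\pi\{J_{1,\ell}=j,A_{1,\ell}=1\}$, and define $\beta'_j$ from $\pi'$.

Consider a row $j\notin\mathcal B$ in class $w_\ell$. Summing $d(y,y')$ over $y'\in\mathcal W\cup\{*\}$ gives $\varphi(y)-\varphi'(y)$. Since $d$ is antisymmetric,

$$\beta_j-\beta'_j=2\sum_{(y,y')\in\mathcal W_0\times\mathcal W_1}d(y,y')+\sum_{y\in\mathcal W_0}d(y,*)-\sum_{y\in\mathcal W_1}d(y,*).$$

Because $\mathcal D$ covers $\mathcal E_1$, the sum of $|d|$ over $\mathcal E_1$ is at most $\varphi(\mathcal D)+\varphi'(\mathcal D)$. There are at most $|\mathcal W|^2/4$ pairs, so (13) and (14) yield

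$$|\beta_j-\beta'_j|\le2(\pi+\pi')\{Y_{1,\ell}\in\mathcal D\}+2|\mathcal W|^2\Psi .$$

This bound holds for the other rows too. For $j\in\mathcal B$ the left side is at most $\xi\le\Psi$, and outside class $w_\ell$ it is zero. Since $\sum_j|\beta_j-\beta'_j|\le2$, inequality (11) gives

$$\mathbb E\sum_j(\beta_j-\beta'_j)^2\le8p(\mathcal D)+4|\mathcal W|^2\,\mathbb E\Psi\le12\zeta.\tag{15}$$

Given $(G_\ell,S,U)$, the mean of $(-1)^{Z_\ell}$ is $\beta=\sum_j(-1)^{G_\ell(j)}\beta_j$. Define $\beta'$ likewise, and let $\bar\beta=\mathbb E[\beta|G_\ell,U]$. The signs $(-1)^{G_\ell(j)}$ are independent and uniform, so $\mathbb E(\beta-\beta')^2$ equals the left side of (15). As $\beta,\beta'$ are i.i.d. given $(G_\ell,U)$, we have $\mathbb E(\beta-\bar\beta)^2\le6\zeta$. Finally,

$$\begin{aligned}
I_Q(S;Z_\ell|G_\ell,U)&=\mathbb E\Big[h\Big(\frac{1+\bar\beta}2\Big)-h\Big(\frac{1+\beta}2\Big)\Big]\\
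&\le\mathbb E\,h\Big(\frac{|\beta-\bar\beta|}2\Big)\le\mathbb E\sqrt{2|\beta-\bar\beta|}\le(24\zeta)^{1/4}\le\gamma .
\end{aligned}$$

This proves the claim and hence (9). The resulting sum-rate bound is preserved under closure and convex hull, which proves (4). ∎

### C. PROOF OF THEOREM 2 AND COROLLARY 1

In (2), take $S=X_1$, $U$ constant and $T=V=X_2$. This gives $(C_1,0)\in\mathcal R_1$, and $(0,C_2)\in\mathcal R_1$ follows by symmetry. The triangle spanned by these points and the origin contains half of the rectangle (1). Hence $\mathcal C\subseteq2\mathcal R_{n_0}$.

For the source of Theorem 1, an inclusion $\mathcal C\subseteq\lambda\mathcal R_{n_0}$ forces $\lambda\ge2(1-\delta)/(1+\delta)$. Letting $\delta\to0$ proves Theorem 2.

For the corollary, take the source of Theorem 1 with $n_0=1$. Let the second source consist of $m$ boxes, with no observation at user 3. Its capacity region is $\{(0,0)\}$ by (1). On the product, use the auxiliaries of Section V.A when $W\ge1$ and constants when $W=0$. Then (2) gives the pair $(\nu c,\nu c)$. ∎

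## VI. CONCLUSIONS

We determined how far the forward inner bound of [10] can be improved multiplicatively. The factor is at most two for every source, and it approaches two on the sources constructed here. The same holds for each fixed multi-letter extension, with a source that depends on the block length. The bound loses rate because correlation between the users at one letter can coordinate their messages about other letters.

Corollary 1 concerns the inner bound. We have not shown that the capacity region itself shrinks when the boxes are removed, since a long code might imitate them using other letters. It also remains to determine how large the gap can be for small alphabets, or in absolute terms.

## APPENDIX

### A. LEMMA 1

Given a box half $(i,\alpha)$, map each symbol to a link containing it:

| Symbol | Link |
|---|---|
| $e_i$ or $g_\alpha$ | $(e_i,g_\alpha)$ |
| $e_*$ or $g_{1-\alpha}$ | $(e_*,g_{1-\alpha})$ |
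| $e_{1-i}$ or $f_{1-i}$ | $(e_{1-i},f_{1-i})$ |
| $f_i$ | $(e_i,f_i)$ |

Applying this map coordinatewise with $m$ independent boxes, user $k$ turns $Y_k$ into a pair $\tilde Y_k$ having $Y_k$ as an entry.

*The pairs $\tilde Y_1,\tilde Y_2$ are always compatible. If $Y_1$ has law $p$ and is independent of the boxes, then $A_1$ is independent of $(\tilde Y_1,B_2)$. The same holds with the users interchanged.*

Proof: The only bridge a user can output in a coordinate is the one named by its box half. This gives compatibility.

For independence, consider one coordinate and condition on user 2's half. We compare the law of the link when the symbol is drawn from $\mu_0$ and from $\mu_1$. Given user 1's half, each link in the first two rows has probability $1/3$ in both cases. A link $(e_k,f_k)$ has probability $1/6$ under $\mu_1$. Under $\mu_0$ its probability is $\frac13\Pr\{i\ne k\}=1/6$, because $i$ is uniform given user 2's half. The two laws thus agree. Coordinates are independent given $A_1$, which completes the proof. ∎

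### B. LEMMA 2

*If every pair in $\mathcal E_1$ is compatible with every pair in $\mathcal E_2$, then one of the two families is covered by a set $\mathcal D$ with $p(\mathcal D)\le\exp(-m/144)$.*

Proof: We may assume that both families are nonempty, so all their coordinates are links. Suppose that in some coordinate both families use bridges with both questions. Then there are bits with $\alpha_i\oplus\alpha'_{i'}=ii'$ for all $i,i'\in\{0,1\}$. Adding the four equations modulo two gives $0=1$.

Hence one family omits a question $i(k)$ in every coordinate $k$ of some set $\mathcal K$ with $|\mathcal K|\ge m/2$. For each of its pairs $(y,y')$ and each $k\in\mathcal K$, the equality $y_k=e_{i(k)}$ forces $y'_k=f_{i(k)}$.

Let $\mathcal D$ contain the words of side 0 with $y_k=e_{i(k)}$ for fewer than $|\mathcal K|/4$ indices $k\in\mathcal K$. Let it also contain the words of side 1 with $y'_k=f_{i(k)}$ for at least $|\mathcal K|/4$ such indices. This set covers the family. The two counts are binomial with means $|\mathcal K|/3$ and $|\mathcal K|/6$. Hoeffding's inequality gives $p(\mathcal D)\le\exp(-2|\mathcal K|/144)\le\exp(-m/144)$. ∎

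### C. LEMMA 3

*Fix $m$, $n_0$ and $\eta\in(0,1)$. For all large $M$, with $b=\lceil\sqrt M\rceil$, there is an $M\times M$ array of states with at most $2\eta M^2$ test cells and the following property.*

*Let $\mathcal J_1,\dots,\mathcal J_b$ be disjoint nonempty sets of at most $2n_0$ columns each. Let $\mathcal I(j,\tau)$ be the set of $k$ for which all cells in $\{j\}\times\mathcal J_k$ equal $\tau$. Then there is an exceptional set of at most $2b$ rows such that, for all distinct rows $j,j'$ outside it and every test $\tau$:*

1. *$\mathcal I(j,\tau)$ is nonempty.*
2. *For at most a fraction $4n_0\eta$ of the indices $k\in\mathcal I(j,\tau)$, the set $\{j'\}\times\mathcal J_k$ contains a test.*

Proof: Fill the cells independently. Each is neutral with probability $1-\eta$ and otherwise is a uniformly chosen test. The bound on the number of test cells holds with probability tending to one.

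Fix the column sets. Call $(j,j')$ *bad* if (1) or (2) of the lemma fails for some $\tau$. The indices $k$ enter $\mathcal I(j,\tau)$ independently, each with probability at least some $\kappa>0$ that does not depend on $M$. Thus $|\mathcal I(j,\tau)|\ge\kappa b/2$ except with probability $\exp(-\kappa b/8)$.

Given row $j$, the sets $\{j'\}\times\mathcal J_k$ contain a test independently, each with probability at most $2n_0\eta$. By Hoeffding's inequality and a union bound over the tests, $(j,j')$ is bad with probability at most $\exp(-\kappa'b)$ for large $M$. Here $\kappa'>0$ does not depend on $M$.

Disjoint pairs of rows are bad independently. The probability that some choice of column sets has $b$ disjoint bad pairs is therefore at most

$$M^{2n_0b}M^{2b}\exp(-\kappa'b^2)\longrightarrow0.$$

Fix an array that avoids this event and has at most $2\eta M^2$ test cells. For each choice of column sets, take as exceptional the rows of a maximal collection of disjoint bad pairs. ∎

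### D. LEMMA 4

*In the notation of Section V.B, $\mathbb E\,\Delta(\pi,\pi',\mathbf X,\mathbf X')\le4\Lambda\sqrt{2D}$.*

Proof: Let $\pi_s$ be the posterior under $Q$ given $S=s$, and put $\rho_{uv}=P(u,v)/(Q(u)Q(v))\le\Lambda$. The factorization of the auxiliaries gives

$$P(u,s,v,x)=Q(u,s)\,Q(v,x)\,\rho(\pi_s,x).$$

If $\rho_{uv}=0$, then $\Delta=0$ almost surely given $(u,v)$. Otherwise, let $P^{uv}$ be the law of $(S,X_2^n)$ given $(u,v)$ under $P$. Let $\epsilon_{uv}$ be its $\ell_1$ distance from the product of its marginals. Then

$$\mathbb E[\Delta|u,v]=\rho_{uv}^2\sum_{s,s',x,x'}\big|P^{uv}(s,x)P^{uv}(s',x')-P^{uv}(s,x')P^{uv}(s',x)\big|\le4\rho_{uv}^2\epsilon_{uv},$$

because each of the two products is within $2\epsilon_{uv}$, in $\ell_1$, of the product of all four marginals. Averaging with weights $Q(u)Q(v)$ gives $\mathbb E\Delta\le4\Lambda\sum_{u,v}P(u,v)\epsilon_{uv}$. By Pinsker's and Jensen's inequalities, the last sum is at most $\sqrt{2D}$. ∎
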